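\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\pref}{\mathrm{pref}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\np}{n_{\mathrm{pref}}}
\newcommand{\na}{n_{\mathrm{anc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\rate}{\mathfrak{r}}

\title{Minimax Rates for Variance-aware Reward Modeling\\ with Few Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian reward model gives each response a mean and a variance, which pairwise preferences cannot identify. Fang, Han, Zhang and Zhou added coarse anchor labels and estimated both functions at the rate $\min\{\np,\na\}^{-\alpha/(2\alpha+d)}$. Here $\np$ and $\na$ count comparisons and anchors, $d$ is the feature dimension, and $\alpha$ is the smaller of the H\"older exponents $\alpha_r$ of the mean and $\alpha_g$ of the log standard deviation. We show that far fewer anchors are needed. Suppose that compared responses share $k$ prompt coordinates, that comparisons cover the other directions, and that the mean varies within every prompt. Then the minimax rate is
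\[
(\np+\na)^{-\alpha/(2\alpha+d)}+\na^{-\alpha_r/(2\alpha_r+k)},
\]
for all sample sizes and with no logarithmic factor. A polynomially vanishing fraction of anchors therefore gives the same rate as a fully anchored sample, and for $k=0$ the anchor term is parametric. We also find the minimax rate without the variation condition, and without both added conditions. One estimator attains all three rates without knowing which case holds.
\end{abstract}

\section{Introduction}

Reward models for aligning language models are usually fitted to comparisons between two responses to one prompt \citep{ouyang2022}. Annotators often disagree on these comparisons. A Gaussian reward model describes the disagreement through a variance that depends on the response \citep{siththaranjan2024}. Comparisons do not reveal the location or the scale of such a model, so some absolute information is required.

\citet{fang2026} obtain it from anchors, which record whether the utility of a response exceeds each of two thresholds. Their Theorem~1 concerns a joint maximum likelihood estimator over $K$-dimensional sieves, with weight $\lambda$ on the anchor loss. With probability at least $1-2e^{-t}$, it bounds the $L_2$ error of the mean and the log standard deviation by a constant times
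\begin{equation}\label{eq:old}
\sqrt{1+\lambda^{-1}}\,K^{-\alpha/d}+\lambda^{-1}\sqrt{\frac{K+t}{\np}}+\sqrt{\frac{K+t}{\na}} .
\end{equation}
They deduce the rate $\min\{\np,\na\}^{-\alpha/(2\alpha+d)}$. For every $K$ and $\lambda$, the quantity \eqref{eq:old} is at least $\na^{-\alpha/(2\alpha+d)}$, the classical rate \citep{stone1982} for the anchors alone. The guarantee thus shows no benefit from comparisons, however many there are. The reason is that its proof takes all the curvature from the anchor loss and bounds the excess preference loss below by zero.

We prove that the preference loss has quadratic curvature once finitely many functions of the prompt are fixed. These functions are local averages of the reward mean, so they are as smooth as the mean even if the variance is rough. Only they have to be learned from anchors. In the setting of the abstract, the number of anchors needed for accuracy $\delta$ falls from order $\delta^{-2-d/\alpha}$ to order $\delta^{-2-k/\alpha_r}$.

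The paper has three results: (1) a global curvature inequality for heteroscedastic comparisons (Proposition~\ref{prop:curv}); (2) an estimator whose error bound is, up to a constant, never worse than \eqref{eq:old}, and is polynomially better when anchors are scarce and two conditions on coverage and reward spread hold (Theorem~\ref{thm:upper}); (3) matching lower bounds, which also show that neither condition can be dropped (Theorem~\ref{thm:lower}). The results are information-theoretic. Our estimator differs from that of \citet{fang2026} and is not computationally efficient.

\textbf{Related work.} Three strands of earlier work bear on these results.
\textbf{\emph{(i) Identification from comparisons.}}
The Gaussian reward model is Case~III of \citet{thurstone1927}. Its representation from exact choice probabilities is an old subject in mathematical psychology \citep{iverson1979}, and we claim no novelty for the two elementary facts in Section~\ref{sec:id}. \citet{shah2016} give minimax bounds for finitely many items with a fixed noise law. \citet{lee2026} study how differencing within a prompt removes an additive prompt effect, and \citet{khorasani2026} identify a prompt-level scale from known margins. The closest work is \citet{fang2026}, from which we take the model, the two losses and the curvature of the anchor loss. We know of no better bound than \eqref{eq:old} for this model.
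\textbf{\emph{(ii) Few labels with auxiliary data.}}
The idea that comparisons can remove the dimension from the label complexity appears in \citet{xu2020}. For $s$-H\"older regression with $s\le1$, $m$ labels and an exact ranking of $n$ points, they obtain the squared error $m^{-2/3}+n^{-2s/d}$ up to logarithms. There the labels must learn a monotone transformation of one function. Here comparisons are noisy, stay within a prompt, and depend on an unknown variance function. \citet{su2026} obtain two-term minimax bounds in a different problem, regression with a calibrated surrogate response.
\textbf{\emph{(iii) Estimation on nets.}}
Our selection step combines penalized likelihood on countable sets \citep{barron1991} with local metric dimension \citep{lecam1973,birge2006}. The new ingredient is the bound on the dimension of the set of models that fit the comparisons.

\section{Preliminaries}

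A prompt $x$ and a response $y$ are represented by a feature $u=\psi(x,y)$ in a known compact set $\mathcal U$, scaled to lie in $[0,1]^d$. A model is a pair $\theta=(r,g)$. It assigns to $u$ a Gaussian utility with mean $r(u)$, standard deviation $s(u)=e^{g(u)}$ and variance $v(u)=e^{2g(u)}$. The true model is $\theta^*=(r^*,g^*)$, and $\Phi$ is the standard normal distribution function.

\textbf{Preference data.} We observe $\np\ge0$ triples $(u_{i,1},u_{i,2},\bar C_i)$. The soft label $\bar C_i\in[0,1]$ has conditional mean $p_{\theta^*}(u_{i,1},u_{i,2})$, where
\[
p_\theta=\Phi(z_\theta),\qquad z_\theta(u_1,u_2)=\frac{r(u_1)-r(u_2)}{\sqrt{v(u_1)+v(u_2)}} .
\]
We call $z_\theta$ the margin. The preference loss, taken to be zero if $\np=0$, is
\[
\mathcal L_{\pref}(\theta)=-\frac1{\np}\sum_{i}\Bigl[\bar C_i\log p_\theta(u_{i,1},u_{i,2})+(1-\bar C_i)\log\bigl(1-p_\theta(u_{i,1},u_{i,2})\bigr)\Bigr].
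\]

\textbf{Anchor data.} We also observe $\na\ge1$ pairs $(u_i,A_i)$. The label $A_i\in\{0,1,2\}$ counts how many of two known thresholds $\tau_1<\tau_2$ the utility exceeds. With $q_a(u)=\Phi\bigl((r(u)-\tau_a)e^{-g(u)}\bigr)$, its conditional law under $\theta$ and the anchor loss are
\[
(\pi_{\theta,0},\pi_{\theta,1},\pi_{\theta,2})=(1-q_1,\;q_1-q_2,\;q_2),\qquad
\mathcal L_{\anc}(\theta)=-\frac1{\na}\sum_i\log\pi_{\theta,A_i}(u_i).
\]
We write $N=\np+\na$.

\textbf{Function classes.} For $\beta>0$ let $\ell=\lceil\beta\rceil-1$. The H\"older ball $\mathcal H_p(\beta,L)$ consists of the functions on $[0,1]^p$ whose partial derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$. For $p\ge1$, the Kolmogorov--Tikhomirov theorem \citep[Theorem~2.7.1]{vdv1996} bounds its sup-norm covering number:
\begin{equation}\label{eq:KT}
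\log\operatorname{Cov}\bigl(\delta,\mathcal H_p(\beta,L),\|\cdot\|_\infty\bigr)\le C(p,\beta,L)\,\delta^{-p/\beta}\qquad\text{for all }\delta>0 .
\end{equation}
Fix $\alpha_r,\alpha_g,L,B>0$, and put $\alpha=\min\{\alpha_r,\alpha_g\}$ and
\[
\Theta=\bigl\{(r,g)\in\mathcal H_d(\alpha_r,L)\times\mathcal H_d(\alpha_g,L):\ \|r\|_\infty\le B,\ \|g\|_\infty\le B\bigr\}.
\]
We write $\|f\|^2=\int_{\mathcal U}f(u)^2\,du$ and $\|\theta\|^2=\|r\|^2+\|g\|^2$.

\section{Identifiability}\label{sec:id}

To see how much is left for the anchors to determine, consider the responses to a single prompt. It is tempting to fit the comparisons and then calibrate a shift and a scale. This can fail.

\begin{proposition}[Invariances within a prompt]\label{prop:inv}
The margins between responses to a fixed prompt are unchanged by the following maps. \emph{(i) Affine maps:} $(r,s)\mapsto(cr+b,cs)$ with $c>0$. \emph{(ii) Inversion:} $(r,s)\mapsto(-1/r,\gamma/r)$, provided that $r>0$ and $s=\gamma r$ for a constant $\gamma$.
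\end{proposition}

Part (i) is immediate. For (ii), multiply the numerator and denominator of $(r_2^{-1}-r_1^{-1})/\bigl(\gamma\sqrt{r_1^{-2}+r_2^{-2}}\bigr)$ by $r_1r_2$. After an inversion, an affine map can restore any two distinct values of $r$. By strict concavity of $-1/r$, it then changes every other value. So two reference rewards do not always determine the model. Three do.

\begin{proposition}[Identifiability from three reference rewards]\label{prop:three}
Suppose that $r(u_1)<r(u_2)<r(u_3)$ and $r(u_1)\le r(u)\le r(u_3)$. The three reference values and the margins among $u,u_1,u_2,u_3$ determine $r(u)$ and $g(u)$.
\end{proposition}

Indeed, the margins among the references are nonzero. They give the three sums $v(u_a)+v(u_b)$, and hence each $v(u_a)$. Next,
\[
r(u_3)-r(u_1)=z_\theta(u,u_1)\sqrt{v(u)+v(u_1)}+z_\theta(u_3,u)\sqrt{v(u)+v(u_3)} .
\]
The two margins are nonnegative and not both zero, so the right side is strictly increasing in $v(u)$. This determines $v(u)$, and then $r(u)$.

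This argument does not give a rate. The data control margins only in $L_2$, and suitable references may jump as the prompt varies. Proposition~\ref{prop:curv} resolves both difficulties by using averages over a fixed grid in place of reference values.

\section{Methodology}\label{sec:method}

The estimator keeps every model that fits the comparisons, discards near duplicates, and lets the anchors choose among the rest.

\textbf{Preference screening.} Let $\varepsilon_N=N^{-\alpha/(2\alpha+d)}$. By \eqref{eq:KT}, we can fix a finite set $\Theta_N\subset\Theta$ with $\log|\Theta_N|\le CN\varepsilon_N^2$ that approximates both components of every member of $\Theta$ within $\varepsilon_N$ in sup norm. For integers $j\ge0$ put
\[
\delta_j=\frac{2^j}{\sqrt{\na}},\qquad
V_j=\Bigl\{\theta\in\Theta_N:\ \mathcal L_{\pref}(\theta)\le\min_{\Theta_N}\mathcal L_{\pref}+\delta_j^2\Bigr\}.
\]

\textbf{Thinning.} For integers $j,l\ge0$, let $\mathcal N_{j,l}$ be a maximal subset of $V_j$ whose points are at pairwise $\|\cdot\|$-distance greater than $\delta_l$, chosen greedily in a fixed order. Define its local dimension and its penalty by
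\[
D_{j,l}=\max_{\theta'\in\mathcal N_{j,l}}\log\sum_{\theta\in\mathcal N_{j,l}}\exp\bigl(-\sqrt{\na}\,\|\theta-\theta'\|\bigr),
\qquad \pen(j,l)=D_{j,l}+j+l .
\]
Note that $0\le D_{j,l}\le\log|\mathcal N_{j,l}|$. The local dimension avoids a logarithmic loss when the anchor term is parametric.

\textbf{Anchor selection.} For a constant $\mu>0$, let $\hat\theta=(\hat r,\hat g)$ be the model attaining
\begin{equation}\label{eq:est}
\min_{j,l\ge0}\ \min_{\theta\in\mathcal N_{j,l}}\Bigl\{\mathcal L_{\anc}(\theta)+\mu\,\frac{\pen(j,l)}{\na}\Bigr\},
\end{equation}
with ties broken in a fixed order. The minimum exists because $\Theta_N$ is finite and $\pen(j,l)\ge j+l$. Like the tuned sieve estimator, $\hat\theta$ uses the smoothness class. It uses no information about how responses are paired.

\section{Theory}

We measure error as \citet{fang2026} do, by
\[
R(\theta)=\|r-r^*\|_{L_2(\PP_\psi)}+\|g-g^*\|_{L_2(\PP_\psi)},
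\]
where $\PP_\psi$ is the feature distribution. Let $\PP^{\pref}$ be the law of a compared pair $(u_1,u_2)$.

\begin{assumption}[Data generation]\label{ass:data}
The two samples are independent, and each is i.i.d. The anchor features and both marginals of $\PP^{\pref}$ have law $\PP_\psi$, whose density on $\mathcal U$ lies between $\kappa^{-1}$ and $\kappa$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
$\theta^*\in\Theta$.
\end{assumption}

These are the sampling and regularity conditions of \citet{fang2026}, except that we also take the two samples to be independent. They allow comparisons to be uninformative, since the two features may almost coincide or $r^*$ may be constant. The next two conditions exclude these cases.

\begin{assumption}[Coverage with $k$ prompt coordinates]\label{ass:cover}
There are integers $k\ge0$ and $m,J\ge1$, and maps $\Psi_1,\dots,\Psi_J:[0,1]^k\times[0,1]^m\to\mathcal U$ of class $C^{\lceil\alpha_r\rceil}$, such that
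\[
\PP^{\pref}\ge\kappa^{-1}\operatorname{Law}\bigl(\Psi_I(W,\xi_1),\Psi_I(W,\xi_2)\bigr),\qquad
\PP_\psi\le\kappa\operatorname{Law}\bigl(\Psi_I(W,\xi_1)\bigr).
\]
Here $I\in\{1,\dots,J\}$, $W\in[0,1]^k$ and $\xi_1,\xi_2\in[0,1]^m$ are independent and uniform.
\end{assumption}

We call $\zeta=(i,w)$ a context, write $f_\zeta(\xi)=f(\Psi_i(w,\xi))$, and let $\E_\zeta$ be the average over $\zeta=(I,W)$.

\begin{assumption}[Reward spread]\label{ass:spread}
For some $\sigma>0$ and every context $\zeta$, we have $\iint\bigl(r^*_\zeta(\xi)-r^*_\zeta(\xi')\bigr)^2d\xi\,d\xi'\ge\sigma^2$. We write $\Theta_\sigma$ for the set of members of $\Theta$ with this property.
\end{assumption}

The basic example is the design $\mathsf D_k$ on $\mathcal U=[0,1]^d$, for $0\le k<d$, in which $u_1=(W,\xi_1)$, $u_2=(W,\xi_2)$ and $m=d-k$. The maps $\Psi_i$ allow the feature to mix prompt and response in an unknown nonlinear way. If $(u_1,u_2)$ has a density bounded below on $[0,1]^{2d}$, we may take $k=0$. By continuity and compactness, Assumption~\ref{ass:spread} holds for some $\sigma$ as soon as no $r^*_\zeta$ is constant.

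Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $d,\alpha_r,\alpha_g,L,B,\tau_1,\tau_2,\kappa,\mu$, and on $(\Psi_i)$ and $\sigma$ when the corresponding assumptions are in force.

Let $\rho(\theta)=\|z_\theta-z_{\theta^*}\|_{L_2(\PP^{\pref})}$. Its square is comparable to the population excess preference loss (Lemma~\ref{lem:loss}). For a partition $\mathcal Q$ of $[0,1]^m$ into congruent cubes, define the block averages of $r$ and their norm by
\[
Tr(\zeta)=\bigl(\avg_Q r_\zeta\bigr)_{Q\in\mathcal Q},\qquad \|Tr\|_*^2=\E_\zeta\sum_{Q\in\mathcal Q}(\avg_Q r_\zeta)^2 .
\]
Thus $Tr$ consists of $J|\mathcal Q|$ functions of $k$ variables.

\begin{proposition}[Global curvature of the preference loss modulo block averages]\label{prop:curv}
Suppose that Assumptions~\ref{ass:data}--\ref{ass:cover} hold.

\emph{(i)} For the trivial partition $\mathcal Q=\{[0,1]^m\}$, there is a constant $C_*\ge1$ such that for all $\theta,\theta'\in\Theta$,
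\[
\|\theta-\theta'\|\le C_*\bigl\{\rho(\theta)+\rho(\theta')+\|Tr-Tr'\|_*+\|g-g'\|\bigr\}.
\]

\emph{(ii)} If Assumption~\ref{ass:spread} also holds, there are a partition $\mathcal Q$ and a constant $C_*\ge1$, depending only on the constants listed above, such that for all $\theta,\theta'\in\Theta$,
\[
\|\theta-\theta'\|\le C_*\bigl\{\rho(\theta)+\rho(\theta')+\|Tr-Tr'\|_*\bigr\}.
\]
\end{proposition}

The partition in (ii) is not refined as the sample grows, yet the inequality has no approximation term. It also needs no averages of $g$, and $\theta$ and $\theta'$ need not be close. Consequently, the models that fit the comparisons to accuracy $\epsilon$ have, at scales above $C\epsilon$, at most the entropy of an $\alpha_r$-smooth class in $k$ variables. This leads to the main result.

\begin{theorem}[Non-asymptotic rates]\label{thm:upper}
There is a constant $\mu_0=\mu_0(B,\tau_1,\tau_2)$ with the following property. Fix $\mu\ge\mu_0$. For all $\np\ge0$, $\na\ge1$ and $t\ge1$, the estimator \eqref{eq:est} satisfies
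\[
R(\hat\theta)\le C\Bigl(\rate+\sqrt{t/\na}\Bigr)
\]
with probability at least $1-2e^{-t}$, and $\E R(\hat\theta)^2\le C\rate^2$, in each of the following cases.
\begin{enumerate}
\item[\emph{(i)}] Under Assumptions~\ref{ass:data}--\ref{ass:smooth},
\[
\rate=\rate_1:=\na^{-\frac{\alpha}{2\alpha+d}} .
\]
\item[\emph{(ii)}] Under Assumptions~\ref{ass:data}--\ref{ass:cover},
\[
\rate=\rate_2:=(\np+\na)^{-\frac{\alpha}{2\alpha+d}}+\na^{-\frac{\alpha_r}{2\alpha_r+k}}+\na^{-\frac{\alpha_g}{2\alpha_g+d}} .
\]
\item[\emph{(iii)}] Under Assumptions~\ref{ass:data}--\ref{ass:spread},
\[
\rate=\rate_3:=(\np+\na)^{-\frac{\alpha}{2\alpha+d}}+\na^{-\frac{\alpha_r}{2\alpha_r+k}} .
\]
\end{enumerate}
\end{theorem}

Each of the three rates is optimal.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $\PP_\psi$ be uniform on $[0,1]^d$, and let each soft label be the average of a fixed number $M$ of conditionally independent votes. There is a constant $c>0$, which may also depend on $M$, such that the following hold for all $\np\ge0$ and $\na\ge1$. The infima are over all estimators.
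\begin{enumerate}
\item[\emph{(i)}] For some design with conditionally i.i.d.\ responses that satisfies Assumption~\ref{ass:data}, $\inf_{\tilde\theta}\sup_{\theta^*\in\Theta}\E R(\tilde\theta)^2\ge c\,\rate_1^2$.
\item[\emph{(ii)}] For the design $\mathsf D_k$, $\inf_{\tilde\theta}\sup_{\theta^*\in\Theta}\E R(\tilde\theta)^2\ge c\,\rate_2^2$.
\item[\emph{(iii)}] For the design $\mathsf D_k$ and $0<\sigma\le\min\{B,L\}/8$, $\inf_{\tilde\theta}\sup_{\theta^*\in\Theta_\sigma}\E R(\tilde\theta)^2\ge c\,\rate_3^2$.
\end{enumerate}
\end{theorem}

The bound in case (i) is at most a constant times \eqref{eq:old}, for every $K$, $\lambda$ and $t$. It remains available for dependent samples, by discarding the comparisons. Theorem~\ref{thm:lower}(i) shows that no further gain is possible without a condition on the pairing. Case (ii) shows that coverage alone improves the rate when the mean is rougher than the variance, and only then.

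In case (iii), for the design $\mathsf D_k$, error of order $\delta$ is attainable if and only if
\[
\np+\na\gtrsim\delta^{-2-d/\alpha}\qquad\text{and}\qquad\na\gtrsim\delta^{-2-k/\alpha_r}.
\]
So the two sample sizes add in the $d$-dimensional term, and the exponent of the anchor requirement involves neither $d$ nor $\alpha_g$. The rate of a fully anchored sample of size $N$ is reached with $\na\asymp N^{(2+k/\alpha_r)/(2+d/\alpha)}$ anchors. For example, take ten prompt coordinates, ten response coordinates and $\alpha_r=\alpha_g=2$. Then $N^{7/12}$ anchors give the rate $N^{-1/12}$, whereas \eqref{eq:old} gives at best $N^{-7/144}$. Appendix~\ref{app:aux} states the auxiliary lemmas and Appendix~\ref{app:proofs} contains the proofs.

\section{Conclusion}

Under coverage and reward spread, comparisons determine a Gaussian reward model up to finitely many smooth functions of the prompt. The minimax error is the cost of learning those functions from the anchors plus the cost of learning the whole model from the pooled data. We have not optimized the constants, which can grow quickly with the dimensions and with $1/\sigma$. We leave open whether the same rates can be attained in polynomial time, or by the jointly trained sieve estimator of \citet{fang2026}.

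\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Auxiliary results for the Theory Section}\label{app:aux}

Lemma~\ref{lem:prompt} is the deterministic inequality behind Proposition~\ref{prop:curv}. Lemma~\ref{lem:loss} relates the two losses to distances. Lemmas~\ref{lem:screen} and~\ref{lem:select} analyze screening and selection. Assumptions~\ref{ass:data} and~\ref{ass:smooth} are in force for the last three.

\begin{lemma}[Stability within one prompt]\label{lem:prompt}
Let $\gamma,L'>0$ and $\beta\in(0,1]$. There are a partition $\mathcal Q$ of $[0,1]^m$ into congruent cubes and a constant $C$, both depending only on $B,\gamma,L',\beta,m$, with the following property. Let $r,g,r',g':[0,1]^m\to[-B,B]$ be measurable, with $|r(\xi)-r(\xi')|\le L'|\xi-\xi'|^\beta$ and $\max r-\min r\ge\gamma$. Let $z$ and $z'$ be the margins of $(r,g)$ and $(r',g')$. Then
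\[
\int\bigl[(r'-r)^2+(g'-g)^2\bigr]\le C\Delta^2,\qquad\text{where}\quad
\Delta^2:=\iint(z'-z)^2+\sum_{Q\in\mathcal Q}\bigl(\avg_Q(r'-r)\bigr)^2 .
\]
\end{lemma}

For $\bullet\in\{\pref,\anc\}$ with $n_\bullet\ge1$, let $X_\bullet(\theta)=\mathcal L_\bullet(\theta)-\mathcal L_\bullet(\theta^*)$ and $\mathcal E_\bullet(\theta)=\E X_\bullet(\theta)$. The comparison for $\mathcal E_{\anc}$ in the next lemma is due to \citet{fang2026}; we include a short proof.

\begin{lemma}[Excess losses]\label{lem:loss}
For $\theta\in\Theta$,
\[
\mathcal E_{\anc}(\theta)\asymp\|\theta-\theta^*\|^2\asymp R(\theta)^2,\qquad
\mathcal E_{\pref}(\theta)\asymp\rho(\theta)^2\le C\|\theta-\theta^*\|^2 .
\]
There is a constant $\mu_0=\mu_0(B,\tau_1,\tau_2)$ such that, for each fixed $\theta\in\Theta$ and $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|X_\bullet(\theta)-\mathcal E_\bullet(\theta)|\le\tfrac12\mathcal E_\bullet(\theta)+\mu_0x/n_\bullet .
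\end{equation}
\end{lemma}

Fix $\theta_N\in\Theta_N$ whose components are within $\varepsilon_N$ of those of $\theta^*$ in sup norm, and put $\epsilon_t=\varepsilon_N+\sqrt{t/\na}$.

\begin{lemma}[Preference screening]\label{lem:screen}
There is a constant $C_1\ge1$ such that the following holds whenever $\np\ge\na$ and $t\ge1$. For some deterministic $j$ with $\delta_j\le C_1\epsilon_t$, with probability at least $1-e^{-t}$,
\[
\theta_N\in V_j\qquad\text{and}\qquad\max_{\theta\in V_j}\rho(\theta)\le C_1\epsilon_t .
\]
\end{lemma}

\begin{lemma}[Anchor selection]\label{lem:select}
If $\mu\ge\mu_0$ and $t\ge1$, then with probability at least $1-e^{-t}$,
\[
\|\hat\theta-\theta^*\|^2\le C\min_{j,l\ge0}\Bigl\{\min_{\theta\in\mathcal N_{j,l}}\|\theta-\theta^*\|^2+\frac{\pen(j,l)+t}{\na}\Bigr\}.
\]
\end{lemma}

\section{Proofs for the Theory Section}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:prompt}}

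\paragraph{Step 1: An exact linear identity.}
Let $a=r'-r$ and $b=v'-v$, where $v=e^{2g}$ and $v'=e^{2g'}$. Then $|b|\asymp|g'-g|$ pointwise. Put $S(\xi,\xi')=\sqrt{v(\xi)+v(\xi')}$ and define $S'$ from $v'$ in the same way. We have
\[
a(\xi)-a(\xi')=z'S'-zS=z(S'-S)+S'(z'-z),\qquad S'-S=\frac{b(\xi)+b(\xi')}{S+S'} .
\]
Therefore
\begin{equation}\label{eq:secant}
a(\xi)-a(\xi')=\chi(\xi,\xi')\bigl(r(\xi)-r(\xi')\bigr)\bigl(b(\xi)+b(\xi')\bigr)+\nu(\xi,\xi'),
\end{equation}
where $\chi=1/\{S(S+S')\}$ and $\nu=S'(z'-z)$. With $\Lambda=4e^{2B}$,
\[
\Lambda^{-1}\le\chi\le\Lambda,\qquad|\nu|\le\sqrt2\,e^B|z'-z| .
\]
This step uses only that the four functions are bounded by $B$.

\paragraph{Step 2: Choose three reference blocks.}
Let $\eta=\gamma/(100\Lambda^2)$. Take $\mathcal Q$ so fine that $L'\operatorname{diam}(Q)^\beta\le\eta$. Then $r$ varies by at most $\eta$ on each closed cube. Choose closed cubes $Q_1,Q_2,Q_3$ of the partition containing points at which $r$ equals $\min r$, $(\min r+\max r)/2$ and $\max r$, respectively. The middle value is attained by continuity.

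Let $\xi_0$ be uniform on $[0,1]^m$, and let $\xi_i,\xi_i'$ be uniform on $Q_i$ for $i=1,2,3$, all independent. Write $r_i,a_i,b_i$ for values at $\xi_i$, write $\chi_{ij},\nu_{ij}$ for values at $(\xi_i,\xi_j)$, and let $\|\cdot\|_2$ be the $L_2$ norm of a random variable. Any two of the seven points have joint density at most $|\mathcal Q|^2$. So $\nu$, evaluated at any such pair, has $L_2$ norm at most $C\Delta$. Set
\[
a_*=\max_{1\le i\le3}\|a_i\|_2,\qquad b_*=\max_{1\le i\le3}\|b_i\|_2 .
\]

\paragraph{Step 3: Compare different reference blocks.}
For distinct $i,j\in\{1,2,3\}$ we have $|r_i-r_j|\ge\gamma/2-2\eta\ge\gamma/4$. Hence \eqref{eq:secant} gives
\[
\|b_i+b_j\|_2\le\frac{4\Lambda}{\gamma}\,(2a_*+C\Delta).
\]
Now $2b_1=(b_1+b_2)+(b_1+b_3)-(b_2+b_3)$, and likewise for $b_2$ and $b_3$. It follows that
\begin{equation}\label{eq:between}
b_*\le\frac{12\Lambda}{\gamma}\,a_*+C\Delta .
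\end{equation}

\paragraph{Step 4: Compare within a reference block.}
Apply \eqref{eq:secant} to $(\xi_i,\xi_i')$, where $|r(\xi_i)-r(\xi_i')|\le\eta$. By Jensen's inequality,
\[
\|a_i-\E a_i\|_2\le\|a(\xi_i)-a(\xi_i')\|_2\le2\Lambda\eta\,b_*+C\Delta .
\]
Also $|\E a_i|=|\avg_{Q_i}a|\le\Delta$. Together with \eqref{eq:between}, this gives
\[
a_*\le2\Lambda\eta\,b_*+C\Delta\le\frac{24\Lambda^2\eta}{\gamma}\,a_*+C\Delta\le\tfrac14a_*+C\Delta .
\]
Since $a_*$ is finite, we conclude that
\begin{equation}\label{eq:refs}
a_*+b_*\le C\Delta .
\end{equation}

\paragraph{Step 5: Pass to an arbitrary response.}
Add the identities \eqref{eq:secant} for $(\xi_0,\xi_1)$ and $(\xi_3,\xi_0)$:
\[
a_3-a_1=Hb_0+\chi_{01}(r_0-r_1)b_1+\chi_{30}(r_3-r_0)b_3+\nu_{01}+\nu_{30},
\]
where $H=\chi_{01}(r_0-r_1)+\chi_{30}(r_3-r_0)$. Since $r_1\le\min r+\eta$ and $r_3\ge\max r-\eta$, both $r_0-r_1$ and $r_3-r_0$ are at least $-\eta$. Their sum is at least $\gamma-2\eta\ge\gamma/2$, so one of them is at least $\gamma/4$. Thus
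\[
H\ge\frac{\gamma}{4\Lambda}-\Lambda\eta\ge\frac{\gamma}{5\Lambda}.
\]
With \eqref{eq:refs}, this yields $\|b_0\|_2\le C\Delta$. The identity for $(\xi_0,\xi_1)$ then gives $\|a_0\|_2\le C\Delta$. As $\xi_0$ is uniform and $|g'-g|\le C|b|$, the lemma follows. \qed

\subsection{Proof of Proposition~\ref{prop:curv}}

\paragraph{Step 1: Reduce to single contexts.}
Taking marginals in Assumption~\ref{ass:cover} and using Assumption~\ref{ass:data}, we get, for every bounded measurable $f$,
\begin{equation}\label{eq:norms}
\|f\|^2\asymp\E_\zeta\int f_\zeta^2,\qquad\text{and hence}\qquad\|Tf\|_*^2\le C|\mathcal Q|\,\|f\|^2 .
\end{equation}
Let $z_{\theta,\zeta}$ be the margin of $(r_\zeta,g_\zeta)$, and let $\rho_\zeta(\theta)^2=\iint(z_{\theta,\zeta}-z_{\theta^*,\zeta})^2$. Assumption~\ref{ass:cover} gives
\begin{equation}\label{eq:rhoz}
\E_\zeta\,\rho_\zeta(\theta)^2\le\kappa\,\rho(\theta)^2 .
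\end{equation}
Also $\iint(z_{\theta,\zeta}-z_{\theta',\zeta})^2\le2\rho_\zeta(\theta)^2+2\rho_\zeta(\theta')^2$.

\paragraph{Step 2: Prove (i).}
Apply \eqref{eq:secant} in context $\zeta$ to two independent uniform points. By Jensen's inequality,
\[
\int(r_\zeta'-r_\zeta)^2\le C\Bigl\{\Bigl(\int(r'_\zeta-r_\zeta)\Bigr)^2+\int(g_\zeta'-g_\zeta)^2+\rho_\zeta(\theta)^2+\rho_\zeta(\theta')^2\Bigr\}.
\]
Average over $\zeta$ and use \eqref{eq:norms} and \eqref{eq:rhoz}.

\paragraph{Step 3: Prove (ii).}
Put $\sigma_0=\sigma e^{-B}/(2\sqrt2)$ and $\gamma=\sqrt2e^{-B}\sigma_0$. The maps $\Psi_i$ are Lipschitz. So the functions $r_\zeta$, over all $\theta\in\Theta$ and all $\zeta$, are H\"older with exponent $\beta=\min\{\alpha_r,1\}$ and a common constant $L'$. Let $\mathcal Q$ be the partition of Lemma~\ref{lem:prompt} for these $\gamma,L',\beta$. We claim that, for every $\zeta$,
\begin{equation}\label{eq:context}
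\int\bigl[(r'_\zeta-r_\zeta)^2+(g'_\zeta-g_\zeta)^2\bigr]\le C\bigl\{\rho_\zeta(\theta)^2+\rho_\zeta(\theta')^2+|Tr(\zeta)-Tr'(\zeta)|^2\bigr\}.
\end{equation}
If $\rho_\zeta(\theta)\ge\sigma_0$, this holds because the left side is at most $8B^2$. Suppose that $\rho_\zeta(\theta)<\sigma_0$. By Assumption~\ref{ass:spread}, the $L_2$ norm of $z_{\theta^*,\zeta}$ is at least $2\sigma_0$, so that of $z_{\theta,\zeta}$ is at least $\sigma_0$. Since $|z_{\theta,\zeta}|\le(\max r_\zeta-\min r_\zeta)/(\sqrt2e^{-B})$, we get $\max r_\zeta-\min r_\zeta\ge\gamma$. Lemma~\ref{lem:prompt} then gives \eqref{eq:context}. Averaging over $\zeta$ as in Step~2 finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:loss}}

Fix the features of one observation. Let $P$ and $P^*$ be the probability vectors under $\theta$ and $\theta^*$, namely $(p_\theta,1-p_\theta)$ for a comparison and $\pi_\theta$ for an anchor. Their entries are positive continuous functions of arguments in $[-B,B]$, so they are at least some $c_0=c_0(B,\tau_1,\tau_2)>0$. Let $Y$ be the excess loss of the observation. Its conditional mean is $\mathrm{KL}(P^*\|P)$. Pinsker's inequality and the $\chi^2$ upper bound give
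\begin{equation}\label{eq:kl}
\tfrac12|P-P^*|^2\le\mathrm{KL}(P^*\|P)\le c_0^{-1}|P-P^*|^2 .
\end{equation}

The margins are bounded, so $|P-P^*|\asymp|z_\theta-z_{\theta^*}|$ for a comparison. Thus $\mathcal E_{\pref}(\theta)\asymp\rho(\theta)^2$. The margin is Lipschitz in its four arguments on $[-B,B]^4$, and both marginals of $\PP^{\pref}$ are $\PP_\psi$. Hence $\rho(\theta)\le C\|\theta-\theta^*\|$.

For an anchor, the map $(r,g)\mapsto(q_1,q_2)$ is a smooth bijection from $\mathbb R^2$ onto the convex set $\{0<q_2<q_1<1\}$. Its inverse is
\[
e^g=\frac{\tau_2-\tau_1}{\Phi^{-1}(q_1)-\Phi^{-1}(q_2)},\qquad r=\tau_1+e^g\Phi^{-1}(q_1).
\]
The inverse is smooth, and so it is Lipschitz on the compact convex hull of the image of $[-B,B]^2$. Hence $|P-P^*|\asymp|\theta(u)-\theta^*(u)|$. The density bounds now give the claims on $\mathcal E_{\anc}$ and $R$.

Finally, $Y$ is a convex combination of the numbers $\log(P^*_a/P_a)$, so $|Y|\le|P-P^*|/c_0\le2/c_0$. By \eqref{eq:kl}, $\E Y^2\le2c_0^{-2}\mathcal E_\bullet(\theta)$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
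\[
|X_\bullet(\theta)-\mathcal E_\bullet(\theta)|\le\frac2{c_0}\sqrt{\frac{\mathcal E_\bullet(\theta)\,x}{n_\bullet}}+\frac{4x}{c_0n_\bullet}.
\]
This implies \eqref{eq:bern} with $\mu_0=2c_0^{-2}+4c_0^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:screen}}

Apply \eqref{eq:bern} to every $\theta\in\Theta_N$ with $x=t+\log(2|\Theta_N|)$. Since $\np\ge\max\{N/2,\na\}$, we have $x/\np\le C\epsilon_t^2$. So with probability at least $1-e^{-t}$, for all $\theta\in\Theta_N$,
\begin{equation}\label{eq:sandwich}
c\rho(\theta)^2-C\epsilon_t^2\le X_{\pref}(\theta)\le C\rho(\theta)^2+C\epsilon_t^2 .
\end{equation}
Work on this event. Since $\rho(\theta_N)\le C\varepsilon_N$, there is a constant $C_2\ge1$ with
\[
X_{\pref}(\theta_N)\le C_2\epsilon_t^2,\qquad X_{\pref}(\theta_N)-\min_{\Theta_N}X_{\pref}\le C_2\epsilon_t^2 .
\]
Let $j\ge0$ be minimal with $\delta_j^2\ge C_2\epsilon_t^2$. Then $\theta_N\in V_j$. Also $\delta_j^2\le4C_2\epsilon_t^2$, because $\epsilon_t\ge\delta_0$. Every $\theta\in V_j$ satisfies $X_{\pref}(\theta)\le X_{\pref}(\theta_N)+\delta_j^2\le5C_2\epsilon_t^2$, and \eqref{eq:sandwich} gives $\rho(\theta)\le C\epsilon_t$. \qed

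\subsection{Proof of Lemma~\ref{lem:select}}

Write $n=\na$ and condition on the preference sample. The sets $\mathcal N_{j,l}$ are then fixed and nonempty, and the law of the anchors is unchanged.

\paragraph{Step 1: A weighted union bound.}
Let $\theta'$ be a point of $\mathcal N_{j,l}$ nearest to $\theta^*$. Then $\|\theta-\theta'\|\le2\|\theta-\theta^*\|$ for all $\theta\in\mathcal N_{j,l}$, so
\[
\sum_{\theta\in\mathcal N_{j,l}}\exp\bigl(-2\sqrt n\,\|\theta-\theta^*\|\bigr)\le e^{D_{j,l}} .
\]
For each $(j,l)$ and $\theta\in\mathcal N_{j,l}$, apply \eqref{eq:bern} to the anchor loss with
\[
x=t+2+\pen(j,l)+2\sqrt n\,\|\theta-\theta^*\| .
\]
The total failure probability is at most $2e^{-t-2}\sum_{j,l\ge0}e^{-j-l}\le e^{-t}$.

\paragraph{Step 2: Use optimality.}
Suppose that none of these bounds fails. Subtract $\mathcal L_{\anc}(\theta^*)$ from the criterion in \eqref{eq:est}. Since $\mu\ge\mu_0$, its value at the minimizer is at least
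\[
\tfrac12\mathcal E_{\anc}(\hat\theta)-\frac{2\mu_0\|\hat\theta-\theta^*\|}{\sqrt n}-\frac{\mu_0(t+2)}n\ \ge\ c\|\hat\theta-\theta^*\|^2-\frac{Ct}n ,
\]
by Lemma~\ref{lem:loss} and Young's inequality. Its value at any $(j,l,\theta)$ is at most
\[
\tfrac32\mathcal E_{\anc}(\theta)+\frac{2\mu_0\|\theta-\theta^*\|}{\sqrt n}+\frac{2\mu\pen(j,l)+\mu_0(t+2)}n
\le C\Bigl\{\|\theta-\theta^*\|^2+\frac{\pen(j,l)+t}n\Bigr\}.
\]
Comparing the two displays proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $n=\na$. In each case we find $(j,l)$ such that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:goal}
\theta_N\in V_j,\qquad\delta_l\le C\bigl(\rate+\sqrt{t/n}\bigr),\qquad\pen(j,l)\le Cn\delta_l^2 .
\end{equation}
By maximality, $\mathcal N_{j,l}$ then has a point within $\delta_l$ of $\theta_N$, hence within $\delta_l+\sqrt2\varepsilon_N$ of $\theta^*$. Since $\varepsilon_N\le\rate$, Lemma~\ref{lem:select} gives the probability bound. The bound in expectation follows by integrating the tail, as $\rate\ge n^{-1/2}$.

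We will use that $l\le4^l=n\delta_l^2$, and that
\begin{equation}\label{eq:balance}
\delta\ge n^{-\beta/(2\beta+p)}\quad\Longrightarrow\quad\delta^{-p/\beta}\le n\delta^2 .
\end{equation}

\paragraph{Step 1: Case (i).}
We have $0\le\mathcal L_{\pref}\le C$ on $\Theta$. So $V_j=\Theta_N$ for some $j\le C\log(2n)\le Cn\rate_1^2$. Let $l$ be minimal with $\delta_l\ge\rate_1$, so that $\delta_l\le2\rate_1$. The set $\mathcal N_{j,l}$ is $\delta_l$-separated in $\Theta$. By \eqref{eq:KT} and \eqref{eq:balance}, $D_{j,l}\le\log|\mathcal N_{j,l}|\le Cn\delta_l^2$. This proves \eqref{eq:goal}.

If $\np<n$, then $\rate_1\le C\varepsilon_N$, and cases (ii) and (iii) follow from case (i). From now on let $\np\ge n$.

\paragraph{Step 2: Transfer the separation to block averages.}
Let $\rate$ be $\rate_2$ or $\rate_3$, and take $T$ and $C_*$ from part (i) or (ii) of Proposition~\ref{prop:curv}, respectively. Take $j$ from Lemma~\ref{lem:screen} and work on the event of that lemma. Let $l$ be minimal with
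\[
\delta_l\ge\max\{\rate,\ 4C_*C_1\epsilon_t\}.
\]
The first two parts of \eqref{eq:goal} hold. Also $j\le l$, so $j+l\le2n\delta_l^2$. It remains to bound $D_{j,l}$.

Distinct points $\theta,\theta'\in\mathcal N_{j,l}$ satisfy $\|\theta-\theta'\|>\delta_l$ and $C_*\{\rho(\theta)+\rho(\theta')\}\le\delta_l/2$. Proposition~\ref{prop:curv} therefore gives
\begin{align}
\|Tr-Tr'\|_*+\|g-g'\|&>\delta_l/(2C_*)&&\text{in case (ii)},\label{eq:sep2}\\
\|Tr-Tr'\|_*&>\delta_l/(2C_*)&&\text{in case (iii)}.\label{eq:sep3}
\end{align}

\paragraph{Step 3: Count when $k\ge1$.}
The derivatives of $\Psi_i$ of order at most $\lceil\alpha_r\rceil-1$ are bounded and Lipschitz. By the chain rule, $r\circ\Psi_i\in\mathcal H_{k+m}(\alpha_r,C)$ for all $\theta\in\Theta$. Differentiating under the integral shows that each of the $J|\mathcal Q|$ functions $w\mapsto\avg_Qr_{(i,w)}$ lies in $\mathcal H_k(\alpha_r,C)$. By \eqref{eq:KT}, the set $\{Tr:\theta\in\Theta\}$ has log covering number at most $C\delta^{-k/\alpha_r}$ at radius $\delta$ in $\|\cdot\|_*$. Hence \eqref{eq:sep2} and \eqref{eq:sep3} imply
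\[
\log|\mathcal N_{j,l}|\le
\begin{cases}
C\bigl(\delta_l^{-k/\alpha_r}+\delta_l^{-d/\alpha_g}\bigr)&\text{in case (ii)},\\[2pt]
C\delta_l^{-k/\alpha_r}&\text{in case (iii)}.
\end{cases}
\]
Since $\delta_l\ge\rate$, \eqref{eq:balance} gives $D_{j,l}\le Cn\delta_l^2$ in both cases.

\paragraph{Step 4: Count when $k=0$.}
Now $Tr$ lies in a bounded subset of a Euclidean space of dimension $D_0=J|\mathcal Q|$. In case (ii), \eqref{eq:sep2} gives
\[
\log|\mathcal N_{j,l}|\le D_0\log(1+C/\delta_l)+C\delta_l^{-d/\alpha_g}\le C\bigl(1+\delta_l^{-d/\alpha_g}\bigr)\le Cn\delta_l^2 .
\]
In case (iii), fix $\theta'\in\mathcal N_{j,l}$ and an integer $i\ge1$. Consider the points of $\mathcal N_{j,l}$ within $i\delta_l$ of $\theta'$. By \eqref{eq:norms}, their block averages lie in a ball of radius $Ci\delta_l$, and by \eqref{eq:sep3} these are $\delta_l/(2C_*)$-separated. Comparing volumes shows that there are at most $(Ci)^{D_0}$ such points. Since $\sqrt n\,\delta_l\ge1$,
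\[
e^{D_{j,l}}\le\sum_{i\ge1}(Ci)^{D_0}e^{-(i-1)}\le C .
\]
Thus $D_{j,l}\le Cn\delta_l^2$, and \eqref{eq:goal} holds in every case. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's lemma in the following form \citep[Theorem~2.12]{tsybakov2009}. Let $P_\omega$, $\omega\in\{0,1\}^G$, be probability measures with $\mathrm{KL}(P_\omega\|P_{\omega'})\le K_0$ whenever the Hamming distance $d_H(\omega,\omega')$ equals one. Then every estimator $\tilde\omega$ satisfies $\max_\omega\E_\omega d_H(\tilde\omega,\omega)\ge Ge^{-K_0}/4$.

\paragraph{Step 1: Build the perturbations.}
Fix $p\in\{0,\dots,d\}$, $\beta>0$ and $n\ge1$, and let $h=1/\lceil n^{1/(2\beta+p)}\rceil$. Divide $[0,1]^p$ into $G=h^{-p}$ cubes with lower corners $x_1,\dots,x_G$. Take a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)^p$, and define
\[
f_\omega(u)=c_1h^\beta\sum_{i=1}^G\omega_i\,\varphi\Bigl(\frac{(u^{(1)},\dots,u^{(p)})-x_i}{h}\Bigr),
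\]
where $u^{(1)},\dots,u^{(d)}$ are the coordinates of $u$. For $p=0$ this means $G=1$ and $f_\omega=c_1h^\beta\omega_1$. Put $b_0=\min\{B,L\}/2$. The summands have disjoint supports. So a small enough $c_1$, independent of $h$, ensures that
\[
f_\omega\in\mathcal H_d(\beta,L/2),\qquad\|f_\omega\|_\infty\le b_0/20,\qquad
\|f_\omega-f_{\omega'}\|^2=c_2h^{2\beta+p}d_H(\omega,\omega'),
\]
with a constant $c_2>0$. Note that $nh^{2\beta+p}\le1$.

\paragraph{Step 2: Reduce to a divergence bound.}
Let $\theta_\omega\in\Theta$ be obtained by adding $f_\omega$ to one component of a fixed model, and let $P_\omega$ be the law of all the data. Suppose that
\begin{equation}\label{eq:klgoal}
\mathrm{KL}(P_\omega\|P_{\omega'})\le C\bigl(1+n\|f_\omega-f_{\omega'}\|^2\bigr).
\end{equation}
Then neighboring measures have bounded divergence. Given an estimator $\tilde\theta$, let $\theta_{\tilde\omega}$ be the nearest member of the family. Under $P_\omega$ we have $\|\theta_{\tilde\omega}-\theta_\omega\|\le2\|\tilde\theta-\theta_\omega\|\le2R(\tilde\theta)$. Assouad's lemma gives
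\begin{equation}\label{eq:assouad}
\max_\omega\E_\omega R(\tilde\theta)^2\ge c\,h^{2\beta+p}G\ge c\,n^{-2\beta/(2\beta+p)} .
\end{equation}
With $\theta^*=\theta_\omega$, the divergence is
\begin{equation}\label{eq:klsum}
\mathrm{KL}(P_\omega\|P_{\omega'})=M\np\,\mathcal E_{\pref}(\theta_{\omega'})+\na\,\mathcal E_{\anc}(\theta_{\omega'}).
\end{equation}
By Lemma~\ref{lem:loss}, \eqref{eq:klgoal} always holds with $n=N$. It holds with $n=\na$ whenever the first term of \eqref{eq:klsum} is bounded by a constant.

\paragraph{Step 3: Prove (iii).}
Let $r_0(u)=b_0u^{(d)}$. Then $r_0\in\mathcal H_d(\alpha_r,L/2)$ and $\|r_0\|_\infty\le B/2$. Since $k<d$, the root mean square difference in Assumption~\ref{ass:spread} is $b_0/\sqrt6$ for $r_0$. For $r_0+f_\omega$ it is at least $b_0/\sqrt6-b_0/10\ge b_0/4\ge\sigma$. So both of the following families lie in $\Theta_\sigma$.

First take $(p,\beta,n)=(d,\alpha,N)$. Use $\theta_\omega=(r_0+f_\omega,0)$ if $\alpha=\alpha_r$, and $\theta_\omega=(r_0,f_\omega)$ otherwise. Then \eqref{eq:assouad} gives the lower bound $cN^{-2\alpha/(2\alpha+d)}$.

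Next take $(p,\beta,n)=(k,\alpha_r,\na)$ and $\theta_\omega=(r_0+f_\omega,0)$. Two compared features share their first $k$ coordinates, so $f_\omega$ cancels from the margin. The first term of \eqref{eq:klsum} vanishes, and \eqref{eq:assouad} gives $c\,\na^{-2\alpha_r/(2\alpha_r+k)}$. The larger of the two bounds is at least $c\,\rate_3^2$.

\paragraph{Step 4: Prove (ii).}
The families of Step~3 lie in $\Theta$. In addition, take $(p,\beta,n)=(d,\alpha_g,\na)$ and $\theta_\omega=(0,f_\omega)$. Every margin is zero, so the first term of \eqref{eq:klsum} again vanishes. This gives the remaining bound $c\,\na^{-2\alpha_g/(2\alpha_g+d)}$.

\paragraph{Step 5: Prove (i).}
Partition $[0,1]^d$ into congruent cubes of side $h_0$. Let the prompt pick a cube uniformly, and let the two features be independent and uniform in that cube. Their marginals are uniform on $[0,1]^d$. For every $\theta\in\Theta$ we have $|z_\theta|\le Ch_0^{\min\{\alpha_r,1\}}$ almost surely. The constants of Lemma~\ref{lem:loss} do not depend on the pairing. We can therefore choose $h_0$, depending on $\np$, so small that the first term of \eqref{eq:klsum} is at most one for all pairs of models in $\Theta$. The first family of Step~3, now with $n=\na$, gives the lower bound $c\,\rate_1^2$. \qed

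\end{document}
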